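# The Limits of Closed-Form Ordering Rules for the Robust Loss-Averse Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract** A loss-averse decision maker weighs shortfalls below a reference profit more heavily than surpluses above it. For a newsvendor who knows only the mean and variance of a nonnegative demand, Yu, Zhai and Chen found the max-min order in closed form when the reference profit is zero. We determine how far this extends among strictly increasing, concave, piecewise-linear utility functions. An optimal order is expressible by radicals for all prices and moments if and only if the utility has no kink away from zero. We also give an exact criterion at fixed prices. When it holds, two square roots suffice. When it fails, there is an open set of moments on which the optimal order is an algebraic function of degree five with Galois group $S_5$, and exponentials, logarithms and indefinite integrals do not help. Degree five is the worst possible, even with any number of linear pieces and decision variables.

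**Keywords** Robust optimization · Newsvendor problem · Loss aversion · Algebraic degree

**Mathematics Subject Classification** 90C47 · 90B05 · 12F10

## 1 Introduction

Whether an outcome counts as a loss depends on a reference point. In prospect theory [1], that point may be the status quo, but it may also be an aspiration. A manager with a profit target, a sunk cost to recover, or earlier gains in hand need not regard zero profit as the dividing line.

The newsvendor problem is a standard setting in which to study how such preferences affect an inventory decision. Schweitzer and Cachon [2] and Wang and Webster [3] analyzed piecewise-linear loss aversion under a known demand distribution. When only the mean and variance are known, the classical answer for a risk-neutral newsvendor is Scarf's square-root rule [4, 5]. Yu, Zhai and Chen [6] joined these two lines of work. Following the approach of Natarajan and Zhou [7], they derived a five-case square-root rule for a utility with a single kink at zero.

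Scarf's rule has proved remarkably durable under other changes of preference. Han, Du and Zuluaga [8] extended it to the mean–standard deviation criterion. Li, Mao and Valimoradi [9] treated coherent distortion functionals, and their rule needs only square roots for piecewise-linear distortions with any number of pieces. Li, Peng, Shao and Teo [10] characterized worst-case distributions for criteria that combine a distortion with a utility. For expected utility with many linear pieces, conic reformulations are available [11], but we know of no general order formula. In the negative direction, Das, Dhara and Natarajan [12] pointed to the Abel–Ruffini theorem as evidence against closed forms when the variance is replaced by a higher moment. Their argument does not concern two moments, where the dual constraints are quadratic in demand.

This leaves a natural question:

> For which piecewise-linear utility functions does the mean–variance robust newsvendor have a closed-form order? In particular, can the reference point in [6] be moved?

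We answer it for all strictly increasing concave utilities with finitely many linear pieces. Up to a positive affine transformation, the utilities of [4] and [6] are the only ones for which radicals suffice at all prices and moments. At fixed prices we give an exact criterion. We also prove a matching upper bound: for any jointly concave piecewise-linear payoff with one uncertain demand, if an optimal decision exists then one has algebraic degree at most five. Finally, we give the ordering rule for a nonzero reference point, including the one quintic equation that it cannot in general avoid.

The use of Galois groups to exclude formulas in optimization follows Bajaj [13]; see [14] for algebraic degree in conic programming. Our algebraic tools are classical [15, 16]. The new work lies in bounding the degree and deciding exactly when an unsolvable equation governs the optimum.

Section 2 sets up the model, and Sect. 3 states the results. Section 4 works out two examples, and Sect. 5 concludes. The appendices contain the proofs.

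## 2 Robust Newsvendor Model with Piecewise-Linear Utility

Let $p>c>s$ be the unit price, cost and salvage value. We choose the unit of quantity so that $p-s=1$, and write
$$r=\frac{c-s}{p-s}\in(0,1).$$
An order $q\ge0$ then earns $\min\{q,D\}-rq$. The demand $D$ has a distribution in $\Gamma_+(\mu,\sigma^2)$, the set of all distributions on $[0,\infty)$ with mean $\mu>0$ and variance $\sigma^2>0$. Put $m=\mu^2+\sigma^2$ and $y_+=\max\{y,0\}$.

Throughout, a *utility* is a function
$$u(y)=\min_{1\le j\le n}l_j(y),\qquad l_j(y)=a_jy+d_j,\qquad a_1>\dots>a_n>0,$$
where each $l_j$ equals $u$ on some interval of positive length. A *kink* is a point where the slope changes. The newsvendor solves
$$\max_{q\ge0}U(q),\qquad U(q)=\inf_{F\in\Gamma_+(\mu,\sigma^2)}E\big[u(\min\{q,D\}-rq)\big].\tag{M1}$$
The function $U$ is continuous and concave, and $U(q)\le u(\mu-rq)\to-\infty$. Hence a smallest optimal order $q^*$ exists.

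Loss aversion with level $\lambda>1$ and reference profit $T$ is the case
$$u_{\lambda,T}(y)=\min\{y-T,\ \lambda(y-T)\}.$$
The model of [6] has $T=0$.

Our upper bound holds for the wider model
$$\max_{z\in Z}U(z),\qquad U(z)=\inf_{F\in\Gamma_+(\mu,\sigma^2)}E[\varphi(z,D)],\qquad \varphi(z,x)=\min_i\{b_ix+L_i(z)\}.\tag{M2}$$
Here $Z$ is a polyhedron of any dimension, and the $L_i$ are finitely many affine functions. Model (M1) is the instance with pieces $l_j(x-rq)$ and $l_j((1-r)q)$.

Let $K$ be the field generated over $\mathbb Q$ by $\mu$, $\sigma^2$ and the coefficients of the model. We say that *two square roots suffice* if some optimal decision has all its coordinates in a field obtained from $K$ by at most two successive quadratic extensions.

**Definition 2.1** The pair $(u,r)$ is *solvable* if, for all $\mu,\sigma>0$, some optimal order of (M1) is expressible by radicals over $K$.

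Our negative results also exclude a much more generous kind of formula.

**Definition 2.2** A function of $(\mu,m)$ is *Liouvillian* if it belongs to a finite tower $\mathbb C(\mu,m)=\mathcal L_0\subset\dots\subset\mathcal L_t$ of fields of meromorphic functions on a ball, where $\mathcal L_{i+1}=\mathcal L_i(\theta)$ and either both partial derivatives $\partial\theta$, or both logarithmic derivatives $\partial\theta/\theta$, lie in $\mathcal L_i$.

This class is locally closed under arithmetic, roots, exponentials, logarithms, trigonometric functions and their inverses, and the normal distribution function.

## 3 Solvability of the Optimal Order Policy

We use the duality theorem for moment problems [17]: when the prescribed moments are interior to the set of attainable moments and the value is finite, there is no duality gap and the dual optimum is attained. Both conditions hold here. Thus
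$$U(z)=\max\{E[g(D)]:\ g\text{ a polynomial},\ \deg g\le2,\ g\le\varphi(z,\cdot)\text{ on }[0,\infty)\}.\tag{1}$$
A feasible $g$ is either affine or of the form $g(x)=v+wx-x^2/(4\kappa)$ with $\kappa>0$. In the second case, $\max_{x\ge0}\{g(x)-bx\}=v+\kappa(w-b)_+^2$. Optimizing jointly over the decision and such $g$ gives
$$\max_{z\in Z,\ v,\ w,\ \kappa>0}\ v+\mu w-\frac m{4\kappa}\quad\text{s.t.}\quad v+\kappa(w-b_i)_+^2\le L_i(z)\ \text{ for all }i.\tag{D}$$

**Theorem 3.1** *Suppose that the maximum in (M2) is attained.*

*(a) Some optimal decision has all its coordinates in one extension of $K$ of degree at most five.*

*(b) If every $L_i$ is linear and $Z$ is a polyhedral cone, then two square roots suffice.*

Part (b) explains the square roots in [6]. It also covers $u_{\lambda,0}$ applied to any profit that is a minimum of finitely many linear forms in the nonnegative decisions and the demand. One example is the shortage-cost profit of [3].

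We now return to (M1). For $q>0$, define
$$\Delta(q)=u((1-r)q)-u(-rq)>0,\qquad N_j(q)=l_j(-rq)-u(-rq)\ge0,$$
$$\omega_j(q)=\frac1{a_j}\left(1-\sqrt{\frac{N_j(q)}{\Delta(q)}}\right),\qquad \omega(q)=\max_j\omega_j(q).$$
The function $\omega$ is continuous and does not depend on the moments. It is positive because some $N_j(q)$ vanishes.

To interpret it, consider the parabolas below the payoff that touch it both at zero demand and on its flat part. Their largest slope at zero is $1/\omega(q)$. Solvability depends only on whether this slope changes with the order.

**Theorem 3.2** *The pair $(u,r)$ is solvable if and only if $\omega$ is constant on $(0,\infty)$. More precisely:*

*(a) If $\omega$ is constant, then two square roots suffice for all $\mu,\sigma>0$.*

*(b) Otherwise there is a nonempty open set $\Omega$ of moments on which the optimal order is unique and is an algebraic function of degree five over $\mathbb C(\mu,m)$, with Galois group $S_5$. It agrees with no Liouvillian function on any nonempty open subset of $\Omega$. At almost every point of $\Omega$, its value has degree five over $K$ and is not expressible by radicals over $K$.*

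Apart from at most one price ratio, the criterion can be read from the signs of the kinks and the two extreme slopes.

**Theorem 3.3** *Let $\Lambda=a_1/a_n$, and let $\mathcal R(u)$ be the set of $r\in(0,1)$ for which $(u,r)$ is solvable.*

*Case 1: If $u$ has no nonzero kink, then $\mathcal R(u)=(0,1)$.*

*Case 2: If $u$ has a positive kink and no negative kink, then*
$$\mathcal R(u)=\left[\frac{\Lambda-1}{2\Lambda-1},\,1\right).$$

*Case 3: If $u$ has a negative kink, then $\mathcal R(u)$ has at most one element. It is empty if $u$ has no positive kink.*

Up to a positive affine transformation, Case 1 consists exactly of the utilities in [4] and [6]. Section 4.2 shows that the exceptional element in Case 3 can occur.

**Corollary 3.1** *Let $\lambda>1$.*

*(a) The pair $(u_{\lambda,T},r)$ is solvable if and only if either $T=0$, or $T>0$ and $r\ge\frac{\lambda-1}{2\lambda-1}$.*

*(b) Suppose that $T=0$, but demand is known to be at least a given number $D_0>0$. Then, for every $r$, the conclusions of Theorem 3.2(b) hold.*

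Our last theorem gives the rule that replaces that of [6] when the reference point moves.

**Theorem 3.4** *Let $u=u_{\lambda,T}$ with $\lambda>1$ and $T\ne0$. Put $\rho=(\lambda-1)r$, $e=(\lambda-1)T$ and $Q(w)=(w-1)^2-\rho(2w-1)$. Then $q^*$ is one of $0$, $-T/r$, $T/(1-r)$,*
$$q_1=\mu+\frac\sigma2\left(\sqrt{\frac{1-r}r}-\sqrt{\frac r{1-r}}\right),$$
$$q_2=\frac{\lambda}{1+\rho}\left[\mu+\frac\sigma2\left(\sqrt{\frac{1-r}{\lambda r}}-\sqrt{\frac{\lambda r}{1-r}}\right)\right]-\frac e{1+\rho},$$
$$q_3=\frac T{1-r}+\lambda\sqrt{\frac{\big(\mu-\frac T{1-r}\big)^2+\sigma^2}{(\lambda+1-r)^2-4\lambda(1-r)^2}},$$
*or $q_4=e(2w-1)/Q(w)$, where $w\in(1,\lambda)$ is a root of*
$$\big[m(w-1-\rho)-2e\mu\big]Q(w)^2=4\lambda re^2w(w-1).\tag{2}$$

*Remark 3.1* The positive candidates can be compared explicitly. For fixed $q$, the value $U(q)$ is given by [6, Theorem 3.1] with $r$ replaced by $r+T/q$ when this number lies in $(0,1)$, and by Scarf's bound otherwise. So the inner problem keeps its closed form, and the obstruction arises only in optimizing the order.

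The four theorems are proved in Appendices 1–4, and the corollary in Appendix 3.

## 4 Numerical Examples

### 4.1 An Unsolvable Instance with Integer Data

Take $p=100$, $c=40$, $s=20$, mean demand $1200$, standard deviation $500$, loss aversion level $2$ and reference profit $8000$. Measure demand in hundreds and money in units of $8000$. Then $r=1/4$, $\mu=12$, $\sigma=5$ and $T=1$. With $y=2(w-1)$, equation (2) becomes $G(y)=0$, where
$$\begin{aligned}G(y)&=(338y-265)(y^2-y-1)^2-32y(y+2)\\&=338y^5-941y^4+192y^3+909y^2-256y-265.\end{aligned}$$

There is a root $y\in(1.92,1.93)$. Put $\kappa=4/(y^2-y-1)$. Then $x_1=\kappa y\in(9.7,10.1)$ and $x_2=\kappa(y+2)\in(19.7,20.5)$. These bounds give
$$\mu x_1<m<\mu x_2,\qquad (\mu-x_1)(x_2-\mu)<\sigma^2.$$
Hence the masses on $0,x_1,x_2$ that match the moments are positive. Since also $1<w<\lambda$, Lemma A.2 and identity (7) in Appendix 2 show that the unique optimal order is
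$$q^*=\frac{4(y+1)}{y^2-y-1}\approx14.799,$$
or about $1479.9$ items.

Modulo $3$, we have $-G\equiv y^5-y^4+y+1$, which has no root. Its remainders on division by the three monic irreducible quadratics $y^2+1$, $y^2+y-1$ and $y^2-y-1$ are $-y$, $-1$ and $-1$. Thus $G$ is irreducible over $\mathbb Q$.

The signs of $G$ at $-1,-3/5,0,2$ alternate, so $G$ has at least three real roots. A polynomial with only real roots satisfies $G'^2\ge GG''$ on $\mathbb R$. This fails at $1$, where $(G,G',G'')=(-23,64,-1562)$. So there are exactly three real roots, and complex conjugation is a transposition.

A transitive subgroup of $S_5$ containing a transposition is $S_5$. Therefore $y$ is not expressible by radicals. Neither is $q^*$, because $y$ satisfies a quadratic equation over $\mathbb Q(q^*)$.

### 4.2 A Utility That Is Solvable at Exactly One Price Ratio

Let $u(y)=\min\{3y+1,\,2y,\,y+1\}$ and $r=1/6$. We always have $\omega_1\le1/3$ and $\omega_2\le1/2$.

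- For $q\le6$, we have $N_2=0$, $N_3=1+q/6$ and $\Delta\le N_3+q\le4N_3$. Hence $\omega_3\le\omega_2=1/2$.
- For $q\ge6$, we have $N_3=q/3$ and $\Delta=4q/3$. Hence $\omega_3=1/2$.

Thus $\omega\equiv1/2$, and Theorems 3.2 and 3.3 give $\mathcal R(u)=\{1/6\}$.

## 5 Conclusions

For strictly increasing concave piecewise-linear utilities and nonnegative demand with known mean and variance, our findings are as follows.

1. The class solved by Yu, Zhai and Chen is the largest for which an optimal order is expressible by radicals at all prices and moments.
2. At fixed prices, either two square roots always suffice, or an open set of moments admits no Liouvillian formula.
3. Further kinks and further decision variables never force a degree above five.

These results limit explicit formulas; the problems remain convex and can be solved numerically. We have not classified smooth or nonconcave utilities. It would also be of interest to find the largest degree when demand has both a floor and a ceiling.

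## Appendix 1

*Proof of Theorem 3.1* We also prove the following supplement.

*(c) Two square roots suffice if (D) has the same value as (M2) and has an optimal solution in which either $w$ has degree at most two over $K$, or $v<\varphi(z,0)$.*

We use the fact that a linear program with data in a subfield of $\mathbb R$ has an optimal solution in that field whenever it has one at all.

Suppose first that, for some optimal $z$, an affine $g$ attains (1). Its slope is at most $b=\min_ib_i$, so $\max U\le\varphi(z,0)+b\mu$. But $U(z')\ge\varphi(z',0)+b\mu$ for every $z'$. Hence the linear program $\max_{z'\in Z}\varphi(z',0)$ has solutions, all of them are optimal for (M2), and one has coordinates in $K$. We may therefore assume that (D) attains the value $\max U$.

*Step 1: Reduction to two variables.* For a vector $t$, let $\Theta(t)=\sup_{z\in Z}\min_i\{L_i(z)-t_i\}$. This value is finite, since otherwise (D) would be unbounded. The dual linear program has a feasible set in standard form that is defined over $K$ and does not depend on $t$. Listing its vertices gives
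$$\Theta(t)=\min_k\{\delta_k-\nu_k\cdot t\},$$
with finitely many numbers $\delta_k\in K$ and probability vectors $\nu_k$ over $K$. Under the hypotheses of (b), all $\delta_k$ are zero. In general, taking $t=L(z)=(L_i(z))_i$ shows that $\delta_k\ge\nu_k\cdot L(z)$ for $z\in Z$.

Thus (D) reduces to maximizing
$$\Phi(w,\kappa)=\mu w-\frac m{4\kappa}+\min_k\{\delta_k-\kappa P_k(w)\},\qquad P_k(w)=\sum_i\nu_{ki}(w-b_i)_+^2 .$$
Every maximizer $(w,\kappa)$ yields an optimal $z$ with coordinates in $K(w,\kappa)$. Call $k$ *active* if it attains the minimum.

*Step 2: Some maximizer has $w$ of degree at most two over $K$.* If two active indices have different values of $P_k(w)$, then $\kappa\in K(w)$. Otherwise $\Phi(w,\cdot)$ is differentiable at $\kappa$, and $4\kappa^2P_k(w)=m$. In both cases two square roots suffice.

*Step 3: No maximizer has such a $w$.* Take any maximizer $(w^*,\kappa^*)$. Since $w^*\notin K$, each $P_k$ agrees near $w^*$ with a polynomial over $K$ of degree at most two, which we also call $P_k$. Any polynomial over $K$ of degree at most two that vanishes at $w^*$ is identically zero.

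Suppose that all active $\delta_k$ are equal. The active $P_k$ then agree at $w^*$, so they are a single polynomial $P$. Stationarity gives $\mu=\kappa^*P'(w^*)$ and $m=4\kappa^{*2}P(w^*)$. Hence $mP'^2-4\mu^2P$ vanishes at $w^*$, and therefore identically. Every nearby point of the curve $\kappa=\mu/P'(w)$ is then stationary, so $\Phi$ is constant along it. This gives a maximizer with rational $w$, a contradiction. In particular, (b) is proved.

So there are active $k,l$ with $\delta_k\ne\delta_l$. Put $Q=(P_k-P_l)/(\delta_k-\delta_l)$, so that $Q(w^*)=1/\kappa^*$. For each active $h$, the polynomial $(\delta_k-\delta_h)Q-(P_k-P_h)$ vanishes at $w^*$, and hence identically. Near $w^*$ we therefore have
$$\Phi\big(w,1/Q(w)\big)=\mu w-\tfrac14mQ(w)+\delta_k-P_k(w)/Q(w).$$
This function is not constant, since otherwise a rational $w$ would again be optimal. So $w^*$ is a root of the nonzero polynomial
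$$(4\mu-mQ')Q^2-4(P_k'Q-P_kQ'),\tag{3}$$
whose degree is at most five. As $\kappa^*\in K(w^*)$, this proves (a).

For (c), it remains to exclude Step 3 when the maximizer comes from an optimal solution with $v<\varphi(z,0)$. Put $t_i=\kappa^*(w^*-b_i)_+^2$. For active $k$,
$$v=\delta_k-\nu_k\cdot t\ \ge\ \nu_k\cdot(L(z)-t)\ \ge\ v.$$
Thus $\nu_{ki}>0$ implies $t_i=L_i(z)-v>0$, and so $w^*>b_i$. Every active $P_k$ is therefore a monic quadratic. Then $\deg Q\le1$, and (3) has degree at most two, a contradiction. □

## Appendix 2

For (M1), the constraints of (D) are $q\ge0$ and
$$v+\kappa(w-a_j)_+^2\le l_j(-rq)\quad(1\le j\le n),\qquad v+\kappa w_+^2\le u((1-r)q).\tag{4}$$
Suppose that $q>0$, $w>0$, $v=u(-rq)$ and $\kappa=\Delta(q)/w^2$. Then the last constraint is an equality, and constraint $j$ reads $(1-a_j/w)_+^2\Delta(q)\le N_j(q)$, that is, $\omega_j(q)\le1/w$. For such points,
$$\text{(4) holds}\iff w\le1/\omega(q).\tag{5}$$
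Call $q$ a *breakpoint* if $-rq$ or $(1-r)q$ is a kink of $u$. There are finitely many breakpoints, and all lie in $K$.

**Lemma A.1** *If $q^*>0$ is not a breakpoint, then (D) has an optimal solution $(q^*,v,w,\kappa)$ of value $U(q^*)$, and either $v<u(-rq^*)$ or $w=1/\omega(q^*)$.*

*Proof* An affine optimizer in (1) would give $U(q^*)\le u(-rq^*)<U(0)$. So the solution exists. The last constraint in (4) is active, since otherwise we could lower $q$ and raise $v$. The other constraints imply $v\le u(-rq^*)$.

Suppose that $v=u(-rq^*)$ and $w\ne1/\omega(q^*)$. By (5), $0<w<1/\omega(q^*)$. Put $x=2\kappa w$. For $q$ near $q^*$, the point
$$\big(q,\ u(-rq),\ 2\Delta(q)/x,\ x^2/(4\Delta(q))\big)$$
is feasible by (5) and continuity. Its value is $u(-rq)+\Delta(q)(2\mu/x-m/x^2)$. This is affine near $q^*$ and maximal at $q^*$, hence locally constant. A smaller order is then optimal, a contradiction. □

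The next lemma is a primal-dual certificate of the kind used in [4, 6, 7]. It also gives uniqueness.

**Lemma A.2** *Let $q>0$ not be a breakpoint, and suppose that $\omega(q)=\omega_j(q)$ and $N_j(q)>0$. Put*
$$w=1/\omega(q),\qquad\kappa=\Delta(q)/w^2,\qquad x_1=2\kappa(w-a_j),\qquad x_2=2\kappa w.$$
*Suppose that positive masses $p_0,p_1,p_2$ at $0,x_1,x_2$ form a distribution in $\Gamma_+(\mu,\sigma^2)$ and satisfy*
$$p_1N_j'(q)+p_2\Delta'(q)=r\,u'(-rq).\tag{6}$$
*Then $q$ is the unique optimal order.*

*Proof* Note that $0<x_1<x_2$ and $\kappa(w-a_j)^2=N_j(q)$. For every order $\tilde q$,
$$U(\tilde q)\le B(\tilde q):=p_0u(-r\tilde q)+p_1l_j(x_1-r\tilde q)+p_2u((1-r)\tilde q).$$
The function $B$ is concave, and (6) says that $B'(q)=0$. The parabola $g(x)=u(-rq)+wx-x^2/(4\kappa)$ is feasible by (5). Its values at $0,x_1,x_2$ are $u(-rq)$, $l_j(x_1-rq)$ and $u((1-r)q)$. Hence $U(q)\ge E[g(D)]=B(q)=\max B$, and $q$ is optimal.

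Let $\tilde q$ be optimal, and let $\tilde g$ attain (1) at $\tilde q$. Then $E[\tilde g(D)]=B(\tilde q)$. Since the masses are positive, $\tilde g(0)=u(-r\tilde q)$. For the same reason, $\tilde g$ touches the line $l_j(\cdot-r\tilde q)$ from below at $x_1$, and the constant $u((1-r)\tilde q)$ from below at $x_2$.

Thus $\tilde g'$ and $g'$ agree at $x_1$ and $x_2$, so $\tilde g-g$ is constant. It follows that $\Delta(\tilde q)=\tilde g(x_2)-\tilde g(0)=\Delta(q)$, where $\Delta(0)=0$. As $\Delta$ is strictly increasing, $\tilde q=q$. □

*Proof of Theorem 3.2* (a) If $q^*$ is zero or a breakpoint, it lies in $K$. Otherwise apply Lemma A.1. The number $1/\omega(q^*)=1/\omega(1)$ has degree at most two over $K$, so statement (c) of Appendix 1 covers both alternatives.

(b) *Step 1: A nonconstant branch.* Between breakpoints, each $N_j/\Delta$ is a ratio of affine functions. So each $\omega_j$ is constant or strictly monotone there. The constant branches take only finitely many values. Since $\omega$ is continuous and nonconstant, it avoids these values on some open interval free of breakpoints.

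The finitely many closed sets $\{\omega=\omega_j\}$ cover this interval, so one of them contains an open subinterval $I$. On $I$, the function $\omega=\omega_j$ is strictly monotone, and $N:=N_j$ is positive. We may thus use $w=1/\omega(q)$ as a coordinate on $I$.

Write $a=a_j$, $\alpha=u'(-rq)$ and $\beta=u'((1-r)q)$. The piece of slope $\alpha$ shows that $\omega\ge1/\alpha$, so $a<w\le\alpha$. The constant slopes $N'=r(\alpha-a)$ and $\Delta'=r\alpha+(1-r)\beta$ therefore satisfy
$$0<N'<r\alpha<\Delta'.$$
Define
$$e=\Delta'N(q)-N'\Delta(q),\qquad Q(w)=\Delta'(w-a)^2-N'w^2.$$
The number $e$ is independent of $q$, and it is nonzero because $N/\Delta$ is not constant. The polynomial $Q$ has degree two and vanishes at neither $0$ nor $a$. From $\kappa(w-a)^2=N(q)$ and $\kappa w^2=\Delta(q)$ we obtain $\kappa=e/Q(w)$.

Let $K_0$ be the field generated by $r$ and the coefficients of $u$. The last three equations show that $q$ is a rational function of $w$ over $K_0$. They also show that $w$ satisfies a nonzero equation of degree at most two over $K_0(q)$.

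*Step 2: The quintic.* Define
$$f(w)=\big(mQ'(w)-4e\mu\big)Q(w)^2-Cw(w-a),\qquad C=8e^2ar\alpha\ne0.$$
Let $p_1,p_2$ solve $p_1x_1+p_2x_2=\mu$ and $p_1x_1^2+p_2x_2^2=m$. The identities
$$(w-a)Q'-2Q=2aN'w,\qquad wQ'-2Q=2a\Delta'(w-a),$$
together with $e=\kappa Q$, give $mQ'-4e\mu=8\kappa^2aw(w-a)(p_1N'+p_2\Delta')$. Hence
$$f(w)=8e^2aw(w-a)\,\big(p_1N'+p_2\Delta'-r\alpha\big).\tag{7}$$
So (6) is equivalent to $f(w)=0$. With $S(w)=Cw(w-a)/Q(w)^2$, this equation reads
$$4e\mu=\Psi_m(w):=mQ'(w)-S(w).\tag{8}$$

Fix a point of $I$, with coordinate $w_0$. Since $0<r\alpha<\Delta'$, the positive probability vectors satisfying (6) form a nonempty open segment. The map $(p_1,p_2)\mapsto(\mu,m)$ is a linear bijection. The image of the segment lies in the line (8), so $m$ is not constant on it. Choose a point of the image with $mQ''\ne S'(w_0)$.

By the implicit function theorem, (8) has an analytic solution $w(\mu,m)$ near $w_0$ on a neighborhood $\Omega$ of that point. Shrink $\Omega$ so that the corresponding order stays in $I$ and the three masses stay positive. By (7) and Lemma A.2, this order is the unique optimum throughout $\Omega$.

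*Step 3: The Galois group.* As a polynomial in $\mu$, $f$ has degree one. Its two coefficients are coprime in $\mathbb C[m,w]$, because $Q$ is coprime to $w(w-a)$. By Gauss's lemma, $f$ is an irreducible quintic over $\mathbb C(\mu,m)$. Its Galois group is therefore transitive.

We find a transposition by the usual monodromy argument [15]. The critical points of $\Psi_m$ away from its poles solve $S'(w)=mQ''$, and $S'$ is a nonconstant rational function. On a suitable disc of complex values $m\ne0$, these points form a nonempty family of distinct simple solutions $w_i(m)$, analytic in $m$.

The critical value $\Psi_m(w_i(m))$ has derivative $Q'(w_i(m))$ with respect to $m$. These derivatives are pairwise distinct, because $Q'$ is injective. We can therefore fix $m$ so that the critical values are pairwise distinct.

When $4e\mu$ equals one of them, $f$ has one double root and three simple roots. Near the double root, $\Psi_m$ is two-to-one. Continuation around a small loop in $\mu$ thus exchanges two roots and fixes the other three. The Galois group contains a transposition, and so it is $S_5$.

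By the end of Step 1, the field generated by $w$ contains the field generated by $q^*$ and has degree at most two over it. That degree also divides five, so the two fields coincide.

At almost every point of $\Omega$, the numbers $\mu,m$ are algebraically independent over the countable field $K_0$. At such a point, the group of $f$ over $K=K_0(\mu,m)$ is the group obtained by treating $\mu,m$ as indeterminates. It contains the group over $\mathbb C(\mu,m)$, so it is $S_5$. Hence $q^*$ has degree five over $K$ and is not expressible by radicals.

*Step 4: No Liouvillian formula.* This implication is classical [16], and we include a proof. Consider one step $\mathcal L\subset\mathcal L(\theta)$ of a tower as in Definition 2.2. Each field in the tower is closed under differentiation. If $\theta$ is transcendental over $\mathcal L$, the Galois group of the minimal polynomial of $q^*$ does not change.

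Otherwise, differentiate the minimal equation $\theta^k+c_1\theta^{k-1}+\dots+c_k=0$ with respect to each variable, and use its minimality.

- If $\partial\theta\in\mathcal L$, we obtain $\partial(k\theta+c_1)=0$. Hence $\theta\in\mathcal L$.
- If $\partial\theta=\eta\theta$ with $\eta\in\mathcal L$, we obtain $\partial c_k=k\eta c_k$. Hence $\theta^k/c_k$ is constant, and the extension is cyclic.

At every step, the new Galois group thus contains the commutator subgroup of the old one. Since $A_5$ is its own commutator subgroup, the group always contains $A_5$. The quintic stays irreducible, and $q^*$ belongs to no field of the tower. □

## Appendix 3

*Proof of Theorem 3.3* For $A\ge B>0$ and $w\ge B$, define
$$h(A,B)=\frac1B\left(1-\sqrt{\frac{r(A-B)}{B+r(A-B)}}\right),\qquad \xi(w,B)=\frac{(w-B)^2}{2w-B},$$
and put $H(A,B)=\max\{1/A,\,h(A,B)\}$. Squaring shows that
$$h(A,B)\le1/w\iff r(A-B)\ge\xi(w,B),\tag{9}$$
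and that the equality cases correspond. In particular, for $A>B$,
$$h(A,B)\le1/A\iff r\ge\frac{A-B}{2A-B}.\tag{10}$$

Let $a_-\ge a_+$ be the left and right slopes of $u$ at zero. Every other piece has $l_j(0)>u(0)$, so its $\omega_j(q)$ tends to $-\infty$ as $q\downarrow0$. Therefore
$$\omega(0+)=H(a_-,a_+).\tag{11}$$

As $q\to\infty$, we have $\omega_j(q)\to(1-\gamma\sqrt{a_1-a_j})/a_j$, where $\gamma=\sqrt{r/(ra_1+(1-r)a_n)}$. The limits for $j=1$ and $j=n$ are $1/a_1$ and $h(a_1,a_n)$. The function
$$a\mapsto1-\gamma\sqrt{a_1-a}-aH(a_1,a_n)$$
is strictly convex, and it is nonpositive at $a_n$ and $a_1$. Hence
$$\omega(\infty)=H(a_1,a_n),\qquad \omega_j(\infty)<\omega(\infty)\quad(1<j<n).\tag{12}$$

*Case 1.* All $N_j$ and $\Delta$ are proportional to $q$, so $\omega$ is constant.

*Case 2.* Here $u=l_1$ on $(-\infty,0]$. Thus $\omega_1\equiv1/a_1$, and
$$N_j(q)=d_j-d_1+r(a_1-a_j)q\ge r(a_1-a_j)q.$$
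Since $u\le l_j$, we also have $\Delta(q)\le N_j(q)+a_jq$. These two bounds give $\omega_j(q)\le h(a_1,a_j)$.

If $r\ge(\Lambda-1)/(2\Lambda-1)$, then $r\ge(a_1-a_j)/(2a_1-a_j)$ for every $j$. By (10), $\omega\equiv1/a_1$.

If $r<(\Lambda-1)/(2\Lambda-1)$, then (10) and (12) give $\omega=\omega_n$ for large $q$. For such $q$ we have $\Delta=N_n+a_nq$. The positive kink implies $d_n>d_1$, so $N_n/\Delta$ is not constant. Hence neither is $\omega$.

*Case 3.* Here $a_-<a_1$. Suppose that $\omega\equiv1/w$. By (9) and (11), we have $a_+\le w\le a_-$ and
$$r(a_--a_+)\ge\xi(w,a_+),\quad\text{with equality if }w<a_-.$$
Since $w<a_1$, (9) and (12) give
$$r(a_1-a_n)=\xi(w,a_n).\tag{13}$$
Dividing eliminates $r$:
$$\frac{\xi(w,a_+)}{\xi(w,a_n)}\le\frac{a_--a_+}{a_1-a_n},\quad\text{with equality if }w<a_-.\tag{14}$$

If there is no positive kink, then $a_+=a_n$. The left side of (14) is then $1$ and the right side is less than $1$, which is impossible.

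Otherwise $a_+>a_n$. The derivative
$$\frac{\partial}{\partial w}\log\xi(w,B)=\frac{2w}{(w-B)(2w-B)}$$
is strictly increasing in $B<w$. So the left side of (14) is strictly increasing in $w$. If two values of $w$ in $[a_+,a_-]$ satisfied (14), the smaller would give equality and the larger would violate the inequality. Thus at most one $w$ is possible, and (13) determines $r$.

In each case, Theorem 3.2 completes the proof. □

*Proof of Corollary 3.1* The only kink of $u_{\lambda,T}$ is $T$, and $\Lambda=\lambda$. This gives (a).

For (b), any order below $D_0$ is strictly worse than $D_0$. Subtract $D_0$ from both the order and the demand. The result is (M1) with mean $\mu-D_0$, the same variance, and reference profit $-(1-r)D_0<0$. Now apply (a) and Theorem 3.2. □

## Appendix 4

*Proof of Theorem 3.4* Suppose that $q=q^*$ is not $0$, $-T/r$ or $T/(1-r)$. If $T\notin[-rq,(1-r)q]$, then $u$ is affine on the profit range of every nearby order. By concavity, $q$ is then the smallest optimal order of Scarf's problem. That order is $0$ or $q_1$ [4, 5], so $q=q_1$.

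Now let $-rq<T<(1-r)q$, and take the solution in Lemma A.1. Locally, the constraints are
$$\text{(A)}\quad v+\kappa(w-\lambda)_+^2\le-\lambda(rq+T),$$
$$\text{(B)}\quad v+\kappa(w-1)_+^2\le-(rq+T),$$
$$\text{(C)}\quad v+\kappa w_+^2\le(1-r)q-T.$$
They are continuously differentiable, and lowering $v$ relaxes all of them. Hence Karush–Kuhn–Tucker multipliers $p_A,p_B,p_C\ge0$ exist.

Stationarity in $v,w,\kappa$ says that these multipliers are the masses of a distribution with moments $\mu,m$ at the points
$$x_A=2\kappa(w-\lambda)_+,\qquad x_B=2\kappa(w-1)_+,\qquad x_C=2\kappa w_+.$$
Stationarity in $q$ gives $\lambda rp_A+rp_B=(1-r)p_C$. So (C) and at least one of (A), (B) are active. If (B) is active, then (A) and $rq+T>0$ force $w>1$. Subtracting (B) from (C) then gives
$$q=\kappa(2w-1)=(x_B+x_C)/2.\tag{15}$$

*Case 1: (A) is inactive.* Then $p_B=1-r$ and $p_C=r$. The moments give $x_B=\mu-\sigma\sqrt{r/(1-r)}$ and $x_C=\mu+\sigma\sqrt{(1-r)/r}$. By (15), $q=q_1$.

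*Case 2: (B) is inactive.* If $w<\lambda$, then $v=u(-rq)$, and Lemma A.1 gives $1/w=\max\{1/\lambda,\omega_2(q)\}$. This makes (B) active, a contradiction. So $w\ge\lambda$, and subtracting (A) from (C) gives
$$(1+\rho)q+e=\lambda(x_A+x_C)/2.$$
The masses satisfy $p_A:p_C=(1-r):\lambda r$. Solving for the two points as in Case 1 yields $q=q_2$.

*Case 3: All three constraints are active, and $w\ge\lambda$.* The three equalities give $\lambda\kappa=(1-r)q-T$ and $x_C=q+\kappa$. Along the curve that they define, with the positive-part signs removed, the objective is
$$\lambda\kappa-\frac{(\tau\kappa-\bar\mu)^2+\sigma^2}{4\kappa},\qquad \tau=1+\frac\lambda{1-r},\quad\bar\mu=\mu-\frac T{1-r}.$$
Removing those signs does not change the constraint gradients at our point, so this expression is stationary there. Thus $(\tau^2-4\lambda)\kappa^2=\bar\mu^2+\sigma^2$, which gives $q=q_3$.

*Case 4: All three constraints are active, and $1<w<\lambda$.* The calculation leading to (7) applies with $a=\beta=1$, $\alpha=\lambda$, $N(q)=\rho q+e$ and $\Delta(q)=N(q)+q$. Stationarity in $q$ is condition (6). Hence $f(w)=0$, which is (2). Finally, $\kappa=e/Q(w)$ and (15) give $q=q_4$. □

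## References

1. Kahneman, D., Tversky, A.: Prospect theory: an analysis of decision under risk. *Econometrica* **47**, 263–291 (1979)
2. Schweitzer, M.E., Cachon, G.P.: Decision bias in the newsvendor problem with a known demand distribution: experimental evidence. *Manag. Sci.* **46**, 404–420 (2000)
3. Wang, C.X., Webster, S.: The loss-averse newsvendor problem. *Omega* **37**, 93–105 (2009)
4. Scarf, H.: A min-max solution of an inventory problem. In: *Studies in the Mathematical Theory of Inventory and Production*, pp. 201–209. Stanford University Press, Stanford (1958)
5. Gallego, G., Moon, I.: The distribution free newsboy problem: review and extensions. *J. Oper. Res. Soc.* **44**, 825–834 (1993)
6. Yu, H., Zhai, J., Chen, G.-Y.: Robust optimization for the loss-averse newsvendor problem. *J. Optim. Theory Appl.* (2016). doi:10.1007/s10957-016-0870-9
7. Natarajan, K., Zhou, L.: A mean-variance bound for a three-piece linear function. *Probab. Eng. Inf. Sci.* **21**, 611–621 (2007)
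8. Han, Q., Du, D., Zuluaga, L.F.: A risk- and ambiguity-averse extension of the max-min newsvendor order formula. *Oper. Res.* **62**, 535–542 (2014)
9. Li, J.Y.-M., Mao, T., Valimoradi, R.: Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility. arXiv:2507.10735 (2025)
10. Li, Z., Peng, Y., Shao, H., Teo, C.-P.: The geometry of worst-case distributions: distorted utilities under moment ambiguity. arXiv:2606.24294 (2026)
11. Natarajan, K., Sim, M., Uichanco, J.: Tractable robust expected utility and risk models for portfolio optimization. *Math. Finance* **20**, 695–731 (2010)
12. Das, B., Dhara, A., Natarajan, K.: On the heavy-tail behavior of the distributionally robust newsvendor. *Oper. Res.* **69**, 1077–1099 (2021)
13. Bajaj, C.: The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* **3**, 177–191 (1988)
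14. Nie, J., Ranestad, K., Sturmfels, B.: The algebraic degree of semidefinite programming. *Math. Program.* **122**, 379–405 (2010)
15. Harris, J.: Galois groups of enumerative problems. *Duke Math. J.* **46**, 685–724 (1979)
16. Khovanskii, A.: *Topological Galois Theory*. Springer, Heidelberg (2014)
17. Isii, K.: On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Stat. Math.* **14**, 185–197 (1962)
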